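# Almost every generalized Hopfield network with a stable state is globally stable

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized Hopfield network has a zero-diagonal weight matrix that need not be symmetric, so it need not have an energy function. Simulations reported by Ma (1997, 1999) indicate that almost every such network with a stable state nevertheless converges in randomly asynchronous mode. We prove this for networks with independent weights. With probability $1-e^{-c\sqrt n}$, every state that is not stable can reach every state that has a predecessor, although convergence takes exponential time. We also treat an arbitrary weight matrix of spectral norm $O(\sqrt n)$ perturbed by independent noise. With high probability, every state with $\varepsilon n$ unsatisfied neurons can then reach every state with $\varepsilon n$ satisfied neurons. Such a network therefore has either a single attractor or only nearly frozen attractors.

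*Keywords:* Generalized Hopfield network; Asymmetric weights; Randomly asynchronous mode; Global stability; Attractor; Associative memory

## 1. Introduction

The associative memory of Hopfield (1982) rests on two facts. Patterns can be stored as stable states, and the asynchronous dynamics ends in a stable state wherever it starts. The second fact comes from an energy function and depends on the symmetry of the weights.

A generalized Hopfield network (GHN) keeps the zero diagonal and drops the symmetry. Ma (1999) placed its asymptotic memory capacity between $n-1$ and $2n$. His case for using it as a memory relied on the survival of the second fact. Ma (1997) had proved convergence in randomly asynchronous mode for nonnegative weights, and had found in simulations that the mere existence of a stable state almost always implies convergence. To our knowledge this observation has not been proved. It requires the absence of any closed set of states, small or large, in which the network could circulate forever.

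Two lines of work bear on the question. In statistical physics, random asymmetric networks have been studied by moment calculations, mean-field theory and simulation (Gutfreund et al., 1988; Crisanti and Sompolinsky, 1988; Bastolla and Parisi, 1997). For independent weights the mean number of stable states is one, and typical trajectories appear chaotic. These methods do not decide whether such a trajectory must eventually stop under random asynchronous updating.

The closest rigorous results concern cubes whose edges are directed independently at random (Bollobás et al., 1993; Amiet et al., 2021). For a uniformly random orientation with a sink, which is the best-response graph of a random two-action game, Johnston et al. (2023, Proposition 2) proved that with high probability every non-sink reaches every non-source. That model has $n2^{n-1}$ independent edges. A GHN has only $n(n-1)$ weights, and two neighbouring parallel edges point the same way with probability $1-O(n^{-1/2})$. Arguments based on the independence of edges do not apply to it.

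This paper proves Ma's observation for independent weights, and proves an approximate form of it for arbitrary weights subject to noise. Section 2 describes the model and states the theorems. Section 3 contains the proofs, and Section 4 concludes.

## 2. The main theorems

A GHN of $n$ neurons is given by a real matrix $W=(w_{ij})$ with $w_{ii}=0$. As in Ma (1999), the thresholds are zero. A state is a vector $x\in\{-1,1\}^n$. For $S\subseteq[n]=\{1,\dots,n\}$, let $x^S$ be $x$ with the neurons in $S$ flipped, and write $x^i=x^{\{i\}}$. Distances between states are Hamming distances. The *margin* of neuron $i$ is

$$m_i(x)=x_i\sum_j w_{ij}x_j .$$

Because the diagonal is zero,

$$m_i(x^i)=-m_i(x),\qquad m_i(x^j)=m_i(x)-2x_ix_jw_{ij}\quad(j\ne i).\tag{1}$$

In our random networks, almost surely no margin vanishes. A neuron is *satisfied* if its margin is positive and *unsatisfied* otherwise. Let $u(x)$ be the number of unsatisfied neurons. We call $x$ a *stable state* if $u(x)=0$, and a *source* if $u(x)=n$.

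**Definition 1.** We write $x\to x^i$ if $m_i(x)<0$. A state $x$ *reaches* $y$ if a sequence of such steps leads from $x$ to $y$. An *attractor* is a minimal nonempty set of states that no step leaves.

By Eq. (1), each edge of the cube has exactly one direction, and replacing $W$ by $-W$ reverses all directions.

In *randomly asynchronous mode*, a uniformly random neuron is chosen at each time and is flipped if it is unsatisfied. This is a finite Markov chain, so it enters an attractor with probability one.

**Definition 2.** A GHN is *globally stable* if, from every initial state, it arrives at a stable state with probability one in randomly asynchronous mode. Equivalently, every state reaches a stable state.

To give "almost every network" a meaning, fix a symmetric sub-Gaussian random variable $g$ with variance one and a bounded density. Gaussian and uniform variables are examples. Let $G=(g_{ij})$ have zero diagonal and independent copies of $g$ elsewhere.

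**Theorem 1.** *Let $W=G$. There is $c>0$ such that the following hold for all large $n$.*

(i) *With probability at least $1-e^{-c\sqrt n}$, every state that is not stable reaches every state that is not a source, in at most $n^3$ steps.*

(ii) *The network has a stable state with probability at least $c$, and*

$$P(\text{the network is globally stable}\mid\text{it has a stable state})\ge 1-e^{-c\sqrt n}.$$

(iii) *With probability at least $1-e^{-c\sqrt n}$ over the weights, the dynamics started from a uniformly random state has probability at most $e^{-cn}$ of arriving at a stable state within $e^{cn}$ updates.*

The exceptions in (i) cannot be removed, since no step leaves a stable state and no step enters a source. Thus (i) determines the whole reachability relation.

The second theorem allows structured weights. Let $V=(v_{ij})$ be a deterministic zero-diagonal matrix, and let $\|\cdot\|$ denote the Euclidean or spectral norm. Fix constants $K,b\ge0$ with $P(g>b)>0$, and assume the following.

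**(A)** $\|V\|\le K\sqrt n$, and each row and each column of $V$ has at most $n/5$ entries of absolute value greater than $b$.

If $g$ is unbounded, for example Gaussian, the second requirement follows from the first by taking $b=\sqrt5K$.

**Theorem 2.** *Let $W=V+G$, where $V$ satisfies* (A)*, and fix $0<\varepsilon<1/2$. There is $c>0$ such that, for all large $n$, the following holds with probability at least $1-e^{-cn}$. Every state with at least $\varepsilon n$ unsatisfied neurons reaches every state with at least $\varepsilon n$ satisfied neurons, in at most $n^3$ steps. Consequently, one of the following holds:*

(i) *there is exactly one attractor, and it contains every state with at least $\varepsilon n$ satisfied neurons;*

(ii) *every state of every attractor has fewer than $\varepsilon n$ unsatisfied neurons.*

*If the network has a stable state, then* (ii) *holds.*

Since $K$ is arbitrary, Gaussian noise may be any fixed fraction of the size of the weights. By conditioning on $V$, the theorem covers noisy outer-product networks with $O(n)$ random patterns. It also covers Gaussian networks in which $w_{ij}$ and $w_{ji}$ have any fixed correlation in $(-1,1)$.

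In a symmetric network the energy never rises, so energy barriers such as those of Newman (1988) confine the dynamics. Theorem 2 shows that arbitrarily weak independent noise opens paths across all such barriers, from every state with $\varepsilon n$ unsatisfied neurons. It also bears on the coexistence of stable memories and chaotic activity envisaged by Parisi (1986). If one stable state exists, activity that keeps a positive fraction of the neurons unsatisfied can only be transient, although it may last very long.

**Example.** The last sentence of Theorem 2 cannot be improved to global stability. Let $g$ be uniform and $n$ even. Let the nonzero entries of $V$ be

$$v_{2l-1,2l}=v_{2l,2l-1}=\Lambda\sqrt n\quad(l<n/2),\qquad v_{n-1,n}=v_{n,1}=v_{n,3}=-v_{n,n-1}=\Lambda\sqrt n .$$

Then (A) holds with $b=0$. By Spencer (1985), any collection of at most $n$ vectors in $[-1,1]^n$ has a signed sum whose entries are all $O(\sqrt n)$. Hence there is a state $x$, constant on each pair $\{2l-1,2l\}$, with $\max_i|(Gx)_i|\le C\sqrt n$. Changing neurons $1,2,3,4,n-1,n$ raises this bound to at most $2C\sqrt n$.

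Take $\Lambda>2C$, and keep the pairs with $l<n/2$ constant. Then $V$ alone determines which neurons are satisfied. Setting all six neurons to $1$ gives a stable state. Setting $x_1=x_2=-x_3=-x_4$ gives an attractor of four states, in which only neurons $n-1$ and $n$ move.

## 3. The proof of the main theorems

As in Johnston et al. (2023), we first connect the ordinary states and then attach the exceptional ones. Both parts need different arguments here.

The first difficulty is to flip a satisfied neuron $i$ while leaving all others as they were. We flip a sequence of barely unsatisfied neurons, each of which lowers the margin of $i$, until $i$ can flip. They are chosen so that flipping $i$ reverses their own preferences. They can then be flipped back in the opposite order. One such sequence overcomes a margin of order $n^{0.45}$, and nesting two of them overcomes $n^{0.9}$.

The second difficulty is that a given state has no barely unsatisfied neuron with probability $e^{-\Theta(\sqrt n)}$. This is too large for a union bound over $2^n$ states. We therefore run the construction from exponentially many reachable states at once, and show that it works from nearly all of them except with probability $e^{-8n}$.

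Throughout, $n$ is large. Constants and $o(1)$ terms depend only on $K$, $b$, $\varepsilon$ and the law of $g$, and $c,C$ may change from line to line. For $U\subseteq[n]$, a *$U$-sheet* is a set of $2^{|U|}$ states in which each sign pattern on $U$ occurs exactly once. Besides standard probability inequalities, we use three known results.

**(F1)** For some constant $C_0$, $P(\|G\|>C_0\sqrt n)\le e^{-n}$ (Vershynin, 2018, Theorem 4.4.5).

**(F2)** Let $S_k$ be a sum of $k$ independent copies of $g$, let $f_k$ be its density, and let $\phi_k$ be the $N(0,k)$ density. Then $\sqrt k\,\sup|f_k-\phi_k|\to0$ (Petrov, 1975, Chapter VII). By symmetry, every signed sum of $k$ copies also has density $f_k$.

**(F3)** A set of more than $\sum_{j\le s}\binom nj$ states contains a $U$-sheet with $|U|>s$ (Sauer, 1972; Shelah, 1972).

Lemmas 1–6 concern $W=V+G$. Choose $a\in(0,1]$ with $q=P(g>a+b)>0$, and put

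$$\beta=q^2/20,\qquad K_1=K+C_0,\qquad \ell=\lfloor n^{1/4}\rfloor .$$

We may assume $\varepsilon\le\beta$. The set of *helpers* of $i$ at a state $z$ is

$$H_i(z)=\{j:\ z_iz_jw_{ij}>a,\ \ z_iz_jw_{ji}<-a\}.\tag{2}$$

Put $h_i(z)=\min(|H_i(z)|,|H_i(z^i)|)$. Neuron $i$ is *blocked* at $z$ if $h_i(z)<4\beta n$ or $|m_i(z)|>n^{0.9}$. A state is *clear* if no neuron is blocked at any state within distance $\ell$ of it.

**Lemma 1.** *There is $\gamma>0$ such that the following event $\mathcal E$ has probability at least $1-e^{-cn}$:*

(a) *$\|G\|\le C_0\sqrt n$, and hence $\|W\|\le K_1\sqrt n$;*

(b) *at every state, fewer than $\varepsilon n/2$ neurons have $|m_i|\le\gamma\sqrt n$;*

(c) *at every state, at most $\ell$ neurons are blocked;*

(d) *at least three quarters of the states are clear.*

**Proof.** Part (a) is (F1). At a fixed state the margins are independent, with densities at most $C/\sqrt n$ by (F2). So (b) fails with probability at most $4^n(C\gamma)^{\varepsilon n/2}$, which is below $e^{-n}$ for small $\gamma$.

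Fix a state $z$ and a set $I$ of at most $k_0=\lceil32/q^2\rceil$ neurons. For each $i\in I$, at least $n/2$ indices $j\notin I$ have $|v_{ij}|,|v_{ji}|\le b$. Each of these belongs to $H_i(z)$ with probability at least $q^2$, and likewise to $H_i(z^i)$. Different pairs $(i,j)\in I\times I^c$ involve different entries of $G$. Chernoff's inequality therefore gives

$$P\big(h_i(z)<5\beta n\text{ for all }i\in I\big)\le\big(2e^{-q^2n/16}\big)^{|I|}.\tag{3}$$

Take a union bound over $z$ and over sets $I$ of size $k_0$. Except with probability $e^{-n}$, every state has fewer than $k_0$ neurons with $h_i<5\beta n$. Under (a) we have $\sum_im_i(z)^2\le K_1^2n^2$, so at most $K_1^2n^{0.2}$ neurons have $|m_i(z)|>n^{0.9}$. This proves (c).

Next use Eq. (3) with $|I|=1$ and Markov's inequality. With probability $1-e^{-cn}$, at least seven eighths of the states have $h_i\ge5\beta n$ for all $i$. Under (a), each row of $W$ has norm at most $K_1\sqrt n$. By Hoeffding's inequality, all but a fraction $o(1)$ of the states then have $|m_i|\le n^{0.6}$ for all $i$. Flipping at most $\ell$ neurons changes $h_i$ by at most $\ell$, and changes $|m_i|$ by at most $2K_1\sqrt{n\ell}$. States with both properties are therefore clear. □

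Let $R(x,T)$ be the set of states reached from $x$ in at most $n$ steps by flipping only neurons of $T$. It is determined by the rows of $G$ indexed by $T$.

**Lemma 2.** *There is $\sigma>0$ such that the following holds on $\mathcal E$. If $u(x)\ge\varepsilon n$, then there are $U\subseteq T\subseteq[n]$, with $|U|\ge\sigma n$ and $|T|\le\beta n$, such that $R(x,T)$ contains a $U$-sheet.*

**Proof.** By Lemma 1(b), we can choose a set $T$ of $\lceil\varepsilon n/2\rceil$ neurons with $m_i(x)<-\gamma\sqrt n$. Define $\delta$ by $(3+4K_1^2/\gamma^2)\delta=\varepsilon/2$, and put $k=\lfloor\delta n\rfloor$.

If $S\subseteq T$ and $|S|\le k$, then $\|W(x^S-x)\|^2\le4K_1^2nk$. So at most $4K_1^2k/\gamma^2$ neurons of $T\setminus S$ are satisfied at $x^S$, and at least $2k$ are unsatisfied. There are thus at least $(2k)^k$ paths from $x$ that flip $k$ distinct neurons of $T$. It follows that

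$$|R(x,T)|\ge(2k)^k/k!\ge2^k .$$

For small $\sigma$ this exceeds $\sum_{j\le\sigma n}\binom nj$, and (F3) gives the sheet. Its states agree outside $T$, so $U\subseteq T$. □

We now define the basic procedure. Let $z$ be a state, let $J\subseteq[n]$, let $L\in\{a,n^{0.45}\}$, and put $r=\lfloor Ln^{0.47}\rfloor$. The *sweep from $z$ along $J$* examines the neurons of $J$ once each, in increasing order. It flips the examined neuron if its current margin lies in $(-L,0)$ and fewer than $r$ flips have been made. The sweep *succeeds* if it makes $r$ flips. It is *narrow* if $L=a$ and *wide* if $L=n^{0.45}$. A sweep uses only the rows indexed by $J$, and each of its flips is a step of the network.

**Lemma 3.** *Suppose that $J\subseteq H_i(z)$ and that the sweep from $z$ along $J$ succeeds. Let it flip $j_1,\dots,j_r$ and pass through the states $z[0]=z,z[1],\dots,z[r]$.*

(a) *If the sweep is narrow and $m_i(z)\le n^{0.45}$, then $z$ reaches $z^i$ in at most $3n^{0.47}$ steps.*

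(b) *If the sweep is wide and $m_i(z)\le n^{0.9}$, then $z$ reaches $z[r]^i$ in $r+1$ steps, and $m_{j_k}(z[k]^i)\le n^{0.45}$ for $1\le k\le r$.*

**Proof.** By Eqs. (1) and (2), each flip lowers $m_i$ by more than $2a$. In both cases $2ar>m_i(z)$, so $z[r]\to z[r]^i$. For $j=j_k$, the same equations give

$$m_j(z[k]^i)=-m_j(z[k-1]^i)=-m_j(z[k-1])+2z_iz_jw_{ji}<L-2a .$$

This proves (b). When $L=a$ the right side is negative, so

$$z[0]\to\dots\to z[r]\to z[r]^i\to z[r-1]^i\to\dots\to z[0]^i .$$

This proves (a). □

The next lemma shows that one new row of weights serves its expected share of a sheet, even when the sheet is weighted very unevenly.

**Lemma 4.** *For every $M>0$ there are $c_0\in(0,1]$ and a sequence $\delta_n\to0$ with the following property. Let $Z$ be a $U$-sheet with $|U|\ge\sigma n$. Let $\pi$ be a probability measure on $Z$ with $\pi(z)\le e^{4\sqrt n}/|Z|$. For each $z\in Z$, let $I_z\subseteq[-2M\sqrt n,2M\sqrt n]$ be an interval of length $L\ge a$. If $(g_l)_{l\in U}$ are independent copies of $g$ and*

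$$Y=\pi\Big\{z:\ \sum_{l\in U}g_lz_l\in I_z\Big\},$$

*then $P(Y<c_0L/\sqrt n)\le\delta_n$.*

**Proof.** Put $k=|U|$ and $\mu=\sum_z\pi(z)\int_{I_z}\phi_k$. For a suitable $c_0$ we have $\mu\ge2c_0L/\sqrt n$. By (F2), $EY=(1+o(1))\mu$.

Suppose that $z,z'$ agree at $k_1$ positions of $U$ and differ at $k_2$, where $|k_1-k_2|\le n^{0.9}$. The two sums in question are then $S+S'$ and $S-S'$, where $S,S'$ are independent with densities $f_{k_1},f_{k_2}$. By (F2), their joint density is

$$\tfrac12f_{k_1}\!\Big(\frac{s+t}2\Big)f_{k_2}\!\Big(\frac{s-t}2\Big)=(1+o(1))\,\phi_k(s)\phi_k(t),$$

uniformly for $|s|,|t|\le2M\sqrt n$.

By Hoeffding's inequality and the bound on $\pi$, the remaining pairs have $\pi\otimes\pi$-measure at most $2\exp(8\sqrt n-n^{0.8}/2)=o(\mu^2)$. Hence $EY^2\le(1+o(1))\mu^2$. All these estimates are uniform in $U$, $Z$, $\pi$ and the intervals, and Chebyshev's inequality completes the proof. □

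**Lemma 5.** *Fix disjoint sets $U,J$ with $|U|\ge\sigma n$ and $|J|\ge\beta n$, and fix $L\in\{a,n^{0.45}\}$. Let $Z$ be a $U$-sheet determined by the rows of $G$ outside $J$. The probability that $\mathcal E$ holds and the sweep along $J$ fails from more than a fraction $\exp(-n^{0.4})$ of $Z$ is at most $e^{-10n}$.*

**Proof.** Condition on all entries of $G$ except the $g_{jl}$ with $j\in J$ and $l\in U$. This fixes $Z$. It also fixes $B=V+G'$, where $G'$ is $G$ with the columns in $U$ set to zero. Since $\|G'\|\le\|G\|$, we may assume $\|B\|\le K_1\sqrt n$, because otherwise $\mathcal E$ fails.

Run the sweeps from all $z\in Z$ together, revealing $(g_{jl})_{l\in U}$ when $j$ is examined. Let $z(j)$ be the state of the sweep from $z$ just before that moment. It agrees with $z$ on $U\cup\{j\}$, so

$$m_j(z(j))=z_j\Big(\sum_{l\in U}g_{jl}z_l+\rho_j(z)\Big),\qquad \rho_j(z)=(Bz(j))_j .\tag{4}$$

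The number $\rho_j(z)$ is known before the new entries are revealed.

We first bound these numbers. Let $S$ be the set flipped by the whole sweep from $z$, so that $|S|\le n^{0.92}$. Let $B^-$ be the strictly lower triangular part of $B$. Then

$$\rho_j(z)=\big(Bz+B^-(z^S-z)\big)_j .$$

Repeated halving of $[n]$ writes $B^-$ as a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices of $B$ on disjoint rows and disjoint columns. Thus $\|B^-\|\le\lceil\log_2n\rceil\|B\|$, and

$$\sum_{j\in J}\rho_j(z)^2\le\|B\|^2\big(\sqrt n+2\lceil\log_2n\rceil n^{0.46}\big)^2\le4K_1^2n^2 .$$

Put $M=K_1\sqrt{8/\beta}$. For every $z$, at least half of the $j\in J$ then satisfy $|\rho_j(z)|\le M\sqrt n$. Call $z$ *active* at $j$ if this inequality holds and its sweep has so far made fewer than $r$ flips.

Take $c_0$ and $\delta_n$ from Lemma 4, and put $p=c_0L/\sqrt n$ and $\lambda=a/L\le1$. At any stage, let $\tau(z)$ be the number of completed examinations at which $z$ was active, and let $s(z)$ be the number of flips made. Define

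$$\omega(z)=\exp\Big(\frac{\lambda p}4\,\tau(z)-\lambda s(z)\Big),\qquad \Phi=\frac1{|Z|}\sum_{z\in Z}\omega(z).$$

Initially $\Phi=1$. Since $\lambda p=ac_0/\sqrt n$ and $\lambda r\le n^{0.47}$, we always have $e^{-\sqrt n}\le\omega\le e^{\sqrt n}$.

Consider one examination, and let $A$ be the set of active states. Weights outside $A$ do not increase. If $|A|<e^{-2\sqrt n}|Z|$, then $\Phi$ increases by at most $e^{-\sqrt n}\le1/n$.

Otherwise let $\pi$ be proportional to $\omega$ on $A$ and zero elsewhere. Then $\pi(z)\le e^{4\sqrt n}/|Z|$. Let $Y$ be the $\pi$-measure of the states whose sweep flips $j$. If $Y\ge p$, the total weight of $A$ is multiplied by

$$e^{\lambda p/4}\big(1-(1-e^{-\lambda})Y\big)\le e^{\lambda p/4}(1-\lambda p/2)\le1 .$$

If $Y<p$, call the examination *bad*. In that case $\Phi$ is multiplied by at most $e^{\lambda p/4}$.

By Eq. (4) and Lemma 4, each examination is bad with conditional probability at most $\delta_n$, given the past. The probability of at least $|J|/4$ bad examinations is therefore at most

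$$2^n\delta_n^{\beta n/4}\le e^{-10n}.$$

If there are fewer, the final value of $\Phi$ is at most $2\exp(\lambda p|J|/16)$. A state whose sweep fails is active at least $|J|/2$ times, so its final weight is at least $\exp(\lambda p|J|/8-n^{0.47})$. The fraction of such states is at most

$$2\exp\big(n^{0.47}-ac_0\beta\sqrt n/16\big)\le\exp(-n^{0.4}).\qquad\square$$

Call a state $z$ *free* if it reaches $z^i$ in at most $n^{3/2}$ steps for every neuron $i$ that is not blocked at $z$.

**Lemma 6.** *Fix $U\subseteq T$ with $|U|\ge\sigma n$ and $|T|\le\beta n$. Let $Z$ be a $U$-sheet, determined by the rows of $G$ in $T$, whose states all agree outside $T$. The probability that $\mathcal E$ holds and more than a fraction $n^3\exp(-n^{0.4})$ of $Z$ is not free is at most $e^{-8n}$.*

**Proof.** Let $J,J'$ be disjoint subsets of $T^c$ of size $\lceil\beta n\rceil$, and let $j\in J$ and $i\notin J$. Write $z(J,j)$ for the state of the wide sweep from $z$ along $J$ just before $j$ is examined. The map

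$$z\mapsto z(J,j)^{\{i,j\}}\tag{5}$$

either preserves the pattern on $U$ or flips one fixed coordinate of it. It therefore maps $Z$ bijectively onto a $U$-sheet, which is determined by the rows in $T\cup J$.

Apply Lemma 5 to the wide sweep from $Z$ along $J$, and to the narrow sweep from this image along $J'$. Do so for all choices of $J,J',j,i$. There are at most $2^n+n^24^n\le e^{2n}$ applications. Outside an event of probability $e^{-8n}$, if $\mathcal E$ holds then each of these sweeps fails from at most a fraction $\exp(-n^{0.4})$ of its sheet. Assume that $\mathcal E$ and all these bounds hold. We may now choose $J$ and $J'$ depending on $W$.

Fix a neuron $i$ and a sign $s$. Let $Z_{i,s}$ be the set of $z\in Z$ with $z_i=s$ at which $i$ is not blocked. Suppose that it contains a state $z^*$. By Lemma 1(c), we can choose

$$J\subseteq H_i(z^*)\setminus T$$

of size $\lceil\beta n\rceil$, consisting of neurons that are not blocked at $z^*$. For each $j\in J$ we can then choose

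$$J_j\subseteq H_j\big((z^*)^j\big)\setminus(T\cup J\cup\{i\})$$

of the same size. Every $z\in Z_{i,s}$ agrees with $z^*$ on $T^c\cup\{i\}$. Hence $J\subseteq H_i(z)$, and $J_j$ consists of helpers of $j$ at the state in Eq. (5).

Suppose that the wide sweep from $z\in Z_{i,s}$ along $J$ succeeds. Suppose also that, for each $j\in J$, the narrow sweep from the state in Eq. (5) along $J_j$ succeeds. By Lemma 3(b), $z$ reaches $z[r]^i$, and $j_k$ has margin at most $n^{0.45}$ at

$$z[k]^i=z(J,j_k)^{\{i,j_k\}} .$$

Lemma 3(a), applied to the neuron $j_k$, shows that $z[k]^i$ reaches $z[k-1]^i$. Thus $z$ reaches $z^i$ in at most $r+1+3n^{0.47}r\le n^{3/2}$ steps.

For each of the $2n$ pairs $(i,s)$, we have excluded at most a fraction $(n+1)\exp(-n^{0.4})$ of $Z$. All remaining states are free. □

The last two lemmas concern $W=G$. The first shows that states with few unsatisfied neurons cannot trap the dynamics unless they are stable.

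**Lemma 7.** *Let $W=G$. There is $\kappa\in(0,1/4)$ such that, with probability at least $1-e^{-c\sqrt n}$,*

$$u(x)+u(y)>10d\quad\text{for all states }x,y\text{ at distance }d,\ \ 1\le d\le\kappa n.\tag{6}$$

*When Eq.* (6) *holds, every state that is not stable reaches, in at most $n$ steps, a state with at least $\kappa n$ unsatisfied neurons.*

**Proof.** Put $p_d=P(|S_d|>|S'_{n-1-d}|)$, where the two sums are independent. The Paley–Zygmund inequality gives $P(|S_d|\ge\sqrt d/2)\ge c$ for all $d\ge1$. Applying (F2) to the other sum, we obtain a constant $c_1>0$ with

$$p_d\ge c_1\sqrt{d/n}\qquad(1\le d\le n/2).\tag{7}$$

Let $x,y$ be at distance $d$. If $x_i=y_i$, the two margins of $i$ have the joint law of $S'_{n-1-d}\pm S_d$. Both are positive with probability $(1-p_d)/2$. If $x_i\ne y_i$, they have the joint law of $S_{d-1}\pm S'_{n-d}$. Both are then positive with probability $p_{d-1}/2\le1/2$.

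The rows are independent. With $t=d/n$, it follows that

$$E\,t^{u(x)+u(y)}\le\Big(\frac{1-p_d}2+t\Big)^{n-d}\Big(\frac12+t\Big)^d\le2^{-n}e^{2d-p_d(n-d)} .$$

There are $2^n\binom nd$ ordered pairs at distance $d$. The expected number that violate Eq. (6) is thus at most

$$\binom nd\Big(\frac nd\Big)^{10d}e^{2d-p_d(n-d)}\le\exp\Big(11d\log\frac nd+3d-\frac{c_1}2\sqrt{dn}\Big)\le e^{-c_1\sqrt{dn}/4},\tag{8}$$

provided that $d\le\kappa n$ and $\kappa$ is small. Summing over $d$ proves the first assertion.

Now assume Eq. (6), put $D=\lfloor\kappa n\rfloor$, and let $x$ not be stable. Starting from $x$, flip distinct unsatisfied neurons until $D$ have been flipped or no further flip of this kind is possible. Let $y$ be the final state and $d\ge1$ its distance from $x$. If $d=D$, then one of $x,y$ has more than $5D\ge\kappa n$ unsatisfied neurons.

If $d<D$, then $u(y)\le d$. By Eq. (6), a state at distance $s\in[d,D]$ from $y$ has more than $9s$ unsatisfied neurons. One of them can be flipped to increase the distance from $y$. Starting again from $x$, we can therefore move away from $y$ until the distance is $D$. The state obtained has more than $9D$ unsatisfied neurons. □

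The following second-moment estimate allows us to condition on the existence of a stable state.

**Lemma 8.** *For $W=G$, the number $N$ of stable states satisfies $EN=1$ and $EN^2\le C$. In particular, $P(N\ge1)\ge1/C$.*

**Proof.** Each state is stable with probability $2^{-n}$, so $EN=1$. Let $A_d$ be the expected number of ordered pairs of stable states at distance $d$. Then $A_0=1$. Also $A_d=A_{n-d}$, because $y$ and $-y$ are stable together. By Eq. (8), the terms with $1\le d\le\kappa n$ sum to $o(1)$.

Let $\kappa n<d\le n/2$. The proof of Lemma 7 gives

$$A_d=\binom nd(1-p_d)^{n-d}p_{d-1}^{\,d}.$$

Let $\psi$ be the characteristic function of $g$. It is square integrable, and $|\psi|$ is bounded away from one outside any neighbourhood of zero. Near zero, $|\psi(t)|\le e^{-t^2/4}$ and $|1-\psi(t)|\le t^2/2$. Fourier inversion gives, for large $k$,

$$\sup_s|P(S_k\le s)-P(S_{k-1}\le s)|\le\frac1{2\pi}\int|\psi(t)|^{k-1}\frac{|1-\psi(t)|}{|t|}\,dt\le\frac Ck .$$

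Hence $|p_d-p_{d-1}|\le C/n$, and Eq. (7) yields $p_{d-1}^{\,d}\le Cp_d^{\,d}$. By Stirling's formula and Pinsker's inequality,

$$A_d\le Cn^{-1/2}\exp\big(-2n(p_d-d/n)^2\big).$$

The Berry–Esseen theorem gives $p_d=\theta(d/n)+O(n^{-1/2})$, where $\theta(t)=(2/\pi)\arcsin\sqrt t$. The function $\theta(t)-t$ is strictly concave on $[0,1/2]$ and vanishes at both ends. So it is at least $c(1/2-t)$ on $[\kappa,1/2]$. Therefore

$$A_d\le Cn^{-1/2}\exp\big(-c(d-n/2)^2/n\big),$$

and these terms have a bounded sum. Finally, $P(N\ge1)\ge(EN)^2/EN^2$. □

We can now prove the two theorems, beginning with the second.

**The proof of Theorem 2.** We first show that every state with at least $\varepsilon n$ unsatisfied neurons reaches more than half of all states.

Consider any state $x$ and any $U\subseteq T$ with $|U|\ge\sigma n$ and $|T|\le\beta n$. Let $Z(x,T,U)$ be the first $U$-sheet contained in $R(x,T)$, in some fixed ordering of sheets. If there is none, let it be $\{x^S:S\subseteq U\}$.

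For $y\in\{-1,1\}^{U^c}$ and $0\le t\le n$, let $z_{y,t}$ be the state $z$ with its coordinates in $\{1,\dots,t\}\setminus U$ replaced by those of $y$. For each $S\subseteq[n]$, the map $z\mapsto(z_{y,t})^S$ takes $Z(x,T,U)$ bijectively onto a sheet that satisfies the hypotheses of Lemma 6. There are at most $(n+1)2^{5n}$ choices of $(x,T,U,y,t,S)$. So, with probability $1-e^{-cn}$, the event $\mathcal E$ holds and at most a fraction $n^3\exp(-n^{0.4})$ of each of these sheets is not free. Assume this from now on.

Let $u(x)\ge\varepsilon n$. By Lemma 2, we can choose $T$ and $U$ so that $Z=Z(x,T,U)$ lies in $R(x,T)$. Call a pair $(z,y)\in Z\times\{-1,1\}^{U^c}$ *good* if

- every state within distance $\ell+1$ of one of $z_{y,0},\dots,z_{y,n}$ is free, and
- $z_{y,n}$ is clear.

The first condition fails for a fraction at most $(n+1)^{\ell+2}n^3\exp(-n^{0.4})=o(1)$ of the pairs. Since $Z$ is a $U$-sheet, the map $(z,y)\mapsto z_{y,n}$ is a bijection onto $\{-1,1\}^n$. By Lemma 1(d), more than half of all states are therefore of the form $z_{y,n}$ with $(z,y)$ good.

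Take a good pair. The state $x$ reaches $z=z_{y,0}$. Suppose that we have reached a state within distance $\ell$ of $z_{y,t-1}$. Its distance from $z_{y,t}$ is at most $\ell+1$. If the distance equals $\ell+1$, then by Lemma 1(c) one of the differing neurons is not blocked at the current state. The current state is free, so we can reach the state in which just that neuron has been flipped.

By induction, we reach a state within distance $\ell$ of $z_{y,n}$. All states within that distance are free and have no blocked neuron. The remaining differences can therefore be corrected one at a time. Thus $x$ reaches $z_{y,n}$ in at most $n+(n+\ell)n^{3/2}\le2n^{5/2}$ steps.

The matrix $-W=-V-G$ satisfies the same hypotheses, and its steps are those of $W$ reversed. So, with probability $1-e^{-cn}$, every state $x'$ with at least $\varepsilon n$ satisfied neurons is reached from more than half of all states, in at most $2n^{5/2}$ steps. The two sets of states intersect. Hence $x$ reaches $x'$ in at most $4n^{5/2}$ steps.

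It remains to prove the alternative. Suppose that (ii) fails, so that some attractor contains a state with at least $\varepsilon n$ unsatisfied neurons. That attractor then contains every state with at least $\varepsilon n$ satisfied neurons. Such states exist, because the average of $u$ over the cube is $n/2$. Every other state has more than $(1-\varepsilon)n$ unsatisfied neurons and so reaches this attractor. This gives (i). Finally, if $x$ is stable, then $\{x\}$ and $\{-x\}$ are two attractors, so (i) is impossible. □

**The proof of Theorem 1.** (i) Apply Lemma 7 to $G$ and to $-G$. Every state that is not stable reaches one with at least $\kappa n$ unsatisfied neurons. Every state that is not a source is reached from one with at least $\kappa n$ satisfied neurons. The proof of Theorem 2, with $V=0$, $b=0$ and $\varepsilon=\kappa$, joins these two intermediate states. The total length is at most $2n+4n^{5/2}\le n^3$, and the total failure probability is at most $e^{-c\sqrt n}$.

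(ii) A stable state is not a source. On the event in (i), a network with a stable state is therefore globally stable. Divide the failure probability by the lower bound of Lemma 8, and decrease $c$.

(iii) By Lemma 7 and Markov's inequality, we may assume that Eq. (6) holds and that $N\le e^{\sqrt n}$. Fix a stable state $x^*$, let $d(y)$ be the distance from $y$ to $x^*$, and put

$$F(y)=9^{-\min(d(y),D)},\qquad D=\lfloor\kappa n\rfloor .$$

Suppose that $1\le d(y)<D$. By Eq. (6), more than $9d(y)$ steps from $y$ lead away from $x^*$, and at most $d(y)$ lead towards it. So one update does not increase $F$ in expectation. At $x^*$ nothing changes. If $d(y)\ge D$, one update increases $F$ by at most $9^{1-D}$.

Let $X(t)$ be the state after $t$ updates from a uniform initial state. Then

$$P\big(X(t)=x^*\mid W\big)\le E\big[F(X(t))\mid W\big]\le(5/9)^n+9^{-D}+t\,9^{1-D}.$$

Stable states are absorbing. Summing over them and taking $t=\lfloor e^{cn}\rfloor$ with $c$ small proves (iii). □

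## 4. Conclusion

For independent weights, almost every GHN that has a stable state converges from every initial state, as Ma's simulations indicated. All states other than the stable states and the sources form one strongly connected class. For structured weights with independent noise, one stable state still forces every attractor to be nearly frozen, although exact convergence can fail. Both results come from pairs of neurons whose mutual weights have opposite signs, and such pairs do not occur in a symmetric network.

These results guarantee eventual convergence, not fast retrieval. For independent weights, Theorem 1 places the typical convergence time between $e^{cn}$ and $\exp(O(n^3\log n))$. Its exact order remains open.
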